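\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\hgt}{ht}

\title[Minimizer Sets beyond Distributive Lattices]
{Minimizer Sets beyond Distributive Lattices:\\ A Trichotomy for Lattice Varieties and\\ a Dichotomy for Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Alkan and Yildiz proved that the minimizer sets of modular functions on a finite distributive lattice are the decomposition-closed sublattices, and asked for analogous results for other lattices and other functions. Their condition is closure under exchanges of two elements for two others. We show that in an arbitrary finite lattice it suffices to add closure under exchanges within a chain, and we determine how large the exchanges must be. For the finite lattices of length at most $n$ in a given variety, the worst-case size is at most $2$ if the variety omits the diamond $M_3$, is $n/2+O(1)$ if it contains $M_3$ but omits the double diamond $M_{3,3}$, and is $2^{\Theta(n)}$ otherwise. For additive functions on the solution sets of a constraint language over a finite domain, there is no intermediate case. Either every solution set is a sublattice of a product of chains, once the values of each variable are suitably ordered, and pairs suffice; or some instances require exchanges of exponential size. Some stable roommates markets also require exponential size.
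\end{abstract}

\maketitle

\section{Introduction}

Which sets of outcomes can be singled out by minimizing an additive criterion? For modular functions on a finite distributive lattice, such as the lattice of stable matchings of a marriage market, Alkan and Yildiz \cite{AY} give a local answer. A nonempty set can be singled out exactly when it is closed under replacing a pair $s,s'$ by $s\wedge s',\,s\vee s'$, and under the reverse replacement. They show that this test fails in the pentagon, and ask whether a similar characterization exists for wider classes of lattices or of functions.

We study this question through \emph{exchanges}, which replace $k$ outcomes by $k$ others having the same total under every admissible criterion. By linear programming duality, closure under exchanges of all sizes characterizes minimizer sets. What matters is how large $k$ has to be. We call the least sufficient $k$ the \emph{exchange number}. By the theorem of Alkan and Yildiz, it is at most $2$ for distributive lattices.

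We extend their characterization to all finite lattices, and classify all lattice varieties by the growth of the exchange number. The growth is bounded, linear or exponential in the length of the lattice, and two lattices, with five and eight elements, decide which case occurs. We then classify all constraint languages over finite domains, with arbitrary additive criteria. Here the theorem of \cite{AY} has a strong converse: if exchanges of subexponential size suffice for a language, then all of its solution sets are distributive lattices, and pairs suffice.

\section{Setup}

A \emph{scored set} is a nonempty finite set $X$ with a map $\rho:X\to\mathbb Z^m$. Its \emph{scores} are the functions $F(x)=\theta_0+\theta\cdot\rho(x)$ with real coefficients, and its \emph{minimizer sets} are the sets $\arg\min F$. A nonempty subset of $X$ inherits its scores by restriction.

\begin{definition}
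An \emph{exchange} of size $k$ consists of two lists $x_1,\dots,x_k$ and $y_1,\dots,y_k$ in $X$, with repetitions allowed, such that
\[
F(x_1)+\dots+F(x_k)=F(y_1)+\dots+F(y_k)\qquad\text{for every score }F.
\]
It \emph{leaves} $Q\subseteq X$ if the first list is contained in $Q$ and the second is not. A nonempty $Q$ is \emph{$k$-closed} if no exchange of size at most $k$ leaves it. The \emph{exchange number} $\kappa(X)$ is the least $k\ge1$ such that every $k$-closed set is a minimizer set.
\end{definition}

A \emph{dependency} is a vector $\lambda\in\mathbb Z^X$ with $\sum_x\lambda_xF(x)=0$ for every score $F$. Its \emph{size} is $\frac12\sum_x|\lambda_x|$. A nonzero dependency gives an exchange of the same size, from its negative part to its positive part. Conversely, subtracting the multiplicities in an exchange gives a dependency of no larger size.

\begin{proposition}\label{prop:basic}
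Let $X$ be a scored set.
\begin{enumerate}
\item[(a)] A set is a minimizer set if and only if it is $k$-closed for every $k$. Hence $\kappa(X)$ is finite.
\item[(b)] If $Z$ is a minimizer set of $X$, then $\kappa(Z)\le\kappa(X)$.
\item[(c)] If $X$ has a nonzero dependency, and all nonzero dependencies have size at least $k$, then $\kappa(X)\ge k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If every $x_i$ minimizes $F$, equality of the totals forces every $y_i$ to do so. Conversely, suppose that no exchange leaves the nonempty set $Q$. Let $\Phi$ be the face of $\conv\rho(X)$ whose relative interior contains the average of $\rho$ over $Q$. Then $Q\subseteq\rho^{-1}(\Phi)$. The average is also a convex combination of all the points $\rho(y)$, $y\in\rho^{-1}(\Phi)$, with positive rational coefficients. Clearing denominators gives an exchange. Hence $Q=\rho^{-1}(\Phi)$, which is a minimizer set.

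(b) No exchange leaves $Z$, so a $k$-closed subset of $Z$ is $k$-closed in $X$.

(c) For $k\ge2$, every nonempty subset is $(k-1)$-closed. By (a), the negative support of a nonzero dependency is not a minimizer set.
\end{proof}

\noindent\textit{Lattices.}
The scores on a finite lattice $S$ are its \emph{modular functions}, those satisfying
\[
F(s)+F(s')=F(s\wedge s')+F(s\vee s')\qquad(s,s'\in S).
\]
They form a vector space with an integer-valued basis, so $S$ is a scored set. Following \cite{AY}, a sublattice $Q$ is \emph{decomposition closed} if $s\wedge s',\,s\vee s'\in Q$ implies $s,s'\in Q$. Sublattices are nonempty throughout. Every $2$-closed set is a decomposition-closed sublattice. A \emph{chain exchange} is an exchange whose two lists lie in a single chain.

\begin{theorem}\label{thm:chain}
A subset of a finite lattice is the minimizer set of a modular function if and only if it is a decomposition-closed sublattice and no chain exchange leaves it.
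\end{theorem}

A \emph{variety} is a class of lattices defined by identities. Let $M_3$ be the five-element diamond. Let $M_{3,3}$ be the eight-element lattice obtained from two diamonds by identifying an upper edge of the first with a lower edge of the second. Both are simple and modular, of lengths $2$ and $3$. For a variety $\mathcal V$, write $\kappa_{\mathcal V}(n)$ for the supremum of $\kappa(S)$ over the finite $S\in\mathcal V$ of length at most $n$.

\begin{theorem}\label{thm:tri}
Let $\mathcal V$ be a variety of lattices and let $n\ge2$.
\begin{enumerate}
\item[(i)] If $M_3\notin\mathcal V$, then $\kappa_{\mathcal V}(n)\le2$.
\item[(ii)] If $M_3\in\mathcal V$ and $M_{3,3}\notin\mathcal V$, then $2\lfloor n/4\rfloor\le\kappa_{\mathcal V}(n)\le\lfloor n/2\rfloor+1$.
\item[(iii)] If $M_{3,3}\in\mathcal V$, then $2^{\lfloor n/6\rfloor}\le\kappa_{\mathcal V}(n)\le n\,3^{n/3}$.
\end{enumerate}
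\end{theorem}

\noindent\textit{Constraint languages.}
A \emph{constraint language} $\Gamma$ is a set of relations on a finite set $D$. An \emph{instance} has a finite set $V$ of variables and finitely many constraints, each requiring a tuple of variables to lie in a relation from $\Gamma$. Its \emph{size} is the number of variables plus the number of constraints. We consider only instances whose solution set $X\subseteq D^V$ is nonempty.

The scores on $X$ are the \emph{additive} functions $F(x)=\sum_{i\in V}g_i(x_i)$. Thus two lists form an exchange when, in each variable, one is a rearrangement of the other. We call $X$ \emph{orderable} if there are total orders on $D$, one for each variable, under which $X$ is closed under coordinatewise minimum and maximum. Such an $X$ is a distributive lattice.

\begin{theorem}\label{thm:di}
For every constraint language $\Gamma$ on a finite set, exactly one of the following holds.
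\begin{enumerate}
\item[(i)] Every solution set $X$ is orderable. Its minimizer sets are its decomposition-closed sublattices, and $\kappa(X)\le2$.
\item[(ii)] There is $c>0$ such that, for all sufficiently large $n$, some instance of size at most $n$ has a solution set $X$ with $\kappa(X)\ge2^{cn}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:room} gives an exponential lower bound for stable roommates markets. Appendix~\ref{app:example} illustrates the lattice construction on nineteen elements.

\section{Height Representation and Overview of Proof}

Outside the distributive case, heights in simple quotients take the place of weights on join-irreducibles. We use the following classical facts, justified in Appendix~\ref{app:classical}.

\begin{proposition}\label{prop:classical}
Let $S$ be a finite lattice.
\begin{enumerate}
\item[(a)] There is a modular quotient $\bar S$ of $S$ through which every modular function factors. Moreover, $\kappa(S)=\kappa(\bar S)$.
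\item[(b)] Suppose that $S$ is modular. Let $S_1,\dots,S_m$ be its quotients by its maximal proper congruences, and let $r_i(x)$ be the height of the image of $x$ in $S_i$. Along each covering pair of $S$, exactly one $r_i$ changes, and it increases by $1$. The modular functions on $S$ are the functions $\theta_0+\sum_i\theta_ir_i$.
\end{enumerate}
\end{proposition}

For modular $S$ we therefore take $\rho=(r_1,\dots,r_m)$. A covering pair has \emph{color} $i$ if $r_i$ increases along it. If $S_i$ has length $h_i$, then color $i$ occurs $h_i$ times on every maximal chain, and $S$ has length $\sum_ih_i$.

We also use three published theorems.
\begin{itemize}
\item \emph{J\'onsson} \cite{Jonsson}. In a variety of modular lattices that omits $M_{3,3}$, every subdirectly irreducible lattice has length at most $2$.
\item \emph{Ghouila-Houri} \cite{GH}. Suppose that a finite graph has an orientation in which $u\to v\to w$ implies that $u$ and $w$ are adjacent. Then it is the comparability graph of a partial order.
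\item \emph{Baker and Pixley} \cite{BP}. Suppose that a subset $X$ of a finite product is closed under a coordinatewise majority operation. Then $X$ contains every point whose restriction to each set of at most two coordinates agrees with that of some member of $X$.
\end{itemize}

\medskip
\noindent\textit{Overview of the Proof.}
We first split a lattice along a maximal chain of $Q$ (Lemma~\ref{lem:split}). Duality and uncrossing then move any obstruction onto one chain. There the obstruction solves a linear system with one equation for each color, and it can be rounded when each color occurs at most twice (Lemma~\ref{lem:short}). For the lower bounds we build lattices with a prescribed system (Lemma~\ref{lem:realize}).

For constraint languages we try to orient the edges of the solution polytope consistently in all variables. If this fails, the language can encode the stable sets of any graph (Lemma~\ref{lem:reverse}). If it succeeds, the solution set is orderable (Lemma~\ref{lem:order}). A family of sparse graphs then gives the exponential bound (Lemma~\ref{lem:double}).

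\section{Lemma 1 (Splitting along a Chain)}

Let $C$ be a chain $q_0<\dots<q_N$ in a finite lattice $S$. Let $W$ be the set of elements outside $C$ that are comparable with every member of $C$. The union of a filter and an ideal is a sublattice, and $C\cup W$ is an intersection of such unions. Hence $C\cup W$ is a sublattice. For $x\in S$, put
\[
u_j=x\wedge q_j\quad(0\le j\le N),\qquad u_{N+1}=x,
\]
\[
v_0=u_0,\qquad v_j=u_j\vee q_{j-1}\quad(1\le j\le N+1).
\]

\begin{lemma}\label{lem:split}
Suppose that a modular function $F$ vanishes on $C$ and is positive on $W$. Then $F\ge0$, and $F(x)=0$ if and only if $v_0,\dots,v_{N+1}\in C$.
\end{lemma}

\begin{proof}
Since $u_j\wedge q_{j-1}=u_{j-1}$, modularity gives $F(u_j)-F(u_{j-1})=F(v_j)$. Hence $F(x)=\sum_{j=0}^{N+1}F(v_j)$. We have $v_0\le q_0$, $v_{N+1}\ge q_N$, and $q_{j-1}\le v_j\le q_j$ for the other $j$. Thus every $v_j$ lies in $C\cup W$.
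\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Necessity follows from Proposition~\ref{prop:basic}(a). Let $Q$ be a decomposition-closed sublattice that is not a minimizer set. We find a chain exchange that leaves it. Take a maximal chain $C$ of $Q$, so that $W\cap Q=\emptyset$.

Suppose that there were a function $F$ as in Lemma~\ref{lem:split}. If $x\in Q$, then each $v_j$ lies in $Q\cap(C\cup W)=C$, so $F(x)=0$. Conversely, let $F(x)=0$. Then every $v_j$ lies in $Q$, including $v_0=u_0$. The pair $u_j,q_{j-1}$ has meet $u_{j-1}$ and join $v_j$, so induction gives $u_j\in Q$ for all $j$. In particular $x\in Q$. Thus $Q=\arg\min F$, a contradiction.

So no such $F$ exists. By Motzkin's transposition theorem, applied over $\mathbb Q$, there is a dependency $\lambda$ supported on $C\cup W$ whose restriction to $W$ is nonnegative and nonzero.

While two incomparable $s,s'\in W$ have positive coefficients, subtract $1$ from each of these coefficients, and add $1$ to those of $s\wedge s'$ and $s\vee s'$. The result is again a dependency supported on $C\cup W$ and nonnegative on $W$. It is nonzero on $W$, since $s\wedge s',\,s\vee s'\in C$ would force $s\in Q$.

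This process terminates. The coefficients are bounded below and sum to zero, so only finitely many vectors can occur. Each step strictly increases $\sum_x\lambda_x2^{\hgt(x)}$, where $\hgt(x)$ is the length of a longest chain with top $x$. At the end, the support of $\lambda$ is a chain, its negative part lies in $C\subseteq Q$, and its positive part meets $W$. This is the required exchange.
\end{proof}

\section{Lemma 2 (Short Exchanges on a Chain)}

\begin{lemma}\label{lem:short}
Let $S$ be a finite modular lattice of length $n$, and let $Q$ be a decomposition-closed sublattice that is not a minimizer set. Then:
\begin{enumerate}
\item[(a)] some $h_i$ is at least $2$;
\item[(b)] if every $h_i$ is at most $2$, an exchange of size at most $\lfloor n/2\rfloor+1$ leaves $Q$;
\item[(c)] in all cases, an exchange of size at most $n\,3^{n/3}$ leaves $Q$.
\end{enumerate}
The exchanges in \textup{(b)} and \textup{(c)} can be chosen to be chain exchanges.
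\end{lemma}

\begin{proof}
By Theorem~\ref{thm:chain}, some maximal chain $c_0<\dots<c_n$ of $S$ carries an exchange that leaves $Q$. Every integer vector on this chain with sum zero can be written uniquely as
\[
\lambda_{c_e}=t_e-t_{e+1},\qquad t_0=t_{n+1}=0.
\]
Summation by parts gives $\sum_e\lambda_{c_e}\rho(c_e)=\sum_{e=1}^nt_e\,(\rho(c_e)-\rho(c_{e-1}))$. Give the index $e\in\{1,\dots,n\}$ the color of the pair $c_{e-1}<c_e$. Our exchange yields an integer vector $t$ with two properties:
\begin{enumerate}
\item[(T1)] the entries of each color sum to zero;
\item[(T2)] $t_e\ge t_{e+1}$ whenever $c_e\notin Q$, and the inequality is strict for some such index $e=f$.
\end{enumerate}
Conversely, every such $t$ gives a chain exchange that leaves $Q$ and has size $\frac12\sum_{e=0}^n|t_e-t_{e+1}|$.

(a) If every color occurs once, (T1) gives $t=0$, contrary to (T2).

(b) Now (T1) says that the entries of each color are a single zero or two opposite numbers. This is preserved when an odd function is applied to all entries. Put $\tau=\max(|t_f|,|t_{f+1}|)>0$. Replace $t_e$ by its sign if $|t_e|\ge\tau$, and by $0$ otherwise. This map is odd and nondecreasing. The inequality at $f$ stays strict, because $t_f=\tau$ or $t_{f+1}=-\tau$. So we may assume that all entries lie in $\{-1,0,1\}$.

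A \emph{run} is a maximal interval of indices on which $t$ is constant and nonzero. Form a multigraph on the runs: each color with nonzero entries joins the two runs that contain its indices. There are at most $\lfloor n/2\rfloor$ edges. Choose a run containing $f$ or $f+1$, and set $t$ to zero on all runs outside its connected component.

This preserves (T1). It also preserves (T2). Indeed, equal consecutive entries stay equal, a strict inequality $t_e>t_{e+1}$ implies $t_e\ge0\ge t_{e+1}$, and one of $t_f,t_{f+1}$ stays nonzero. At most $\lfloor n/2\rfloor+1$ runs remain, and each contributes at most $2$ to $\sum_e|t_e-t_{e+1}|$.

(c) Fix a solution $t^\circ$. Consider the cone of real vectors $t$ that satisfy $t_0=t_{n+1}=0$ and (T1), together with
\[
t_e\ge t_{e+1}\ \text{ if }t^\circ_e\ge t^\circ_{e+1},\qquad
t_e\le t_{e+1}\ \text{ otherwise}.
\]
The cone is pointed and contains $t^\circ$. So some extreme ray has $t_f>t_{f+1}$, and hence satisfies (T2).

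The line spanned by this ray is defined by (T1) and some of the equations $t_e=t_{e+1}$. Merge the variables that these equations identify, and delete those identified with $t_0$ or $t_{n+1}$. Then (T1) becomes a homogeneous system with a one-dimensional solution space. Its matrix has nonnegative integer entries, and row $i$ has sum at most $h_i$. By Cramer's rule, the ray has an integer generator whose entries are, up to sign, minors of this matrix (the empty minor being $1$). Each minor has absolute value at most
\[
\prod_ih_i\le\prod_i3^{h_i/3}=3^{n/3}.
\]
The resulting exchange has size at most $\sum_e|t_e|\le n\,3^{n/3}$.
\end{proof}

\section{Lemma 3 (Realizing a Matrix)}

\begin{lemma}\label{lem:realize}
Let $S_1,\dots,S_m$ be finite simple modular lattices of lengths $h_i\ge1$. Let $A$ be a nonnegative integer $N\times m$ matrix with column sums $h_i$ and no zero row. Suppose that $A\theta=0$ for a real vector $\theta$ with no zero entry. Then there is a sublattice $S\subseteq\prod_iS_i$ such that:
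\begin{enumerate}
\item[(a)] $S$ has length $\sum_ih_i$, and its simple quotients are the $m$ coordinate projections;
\item[(b)] some minimizer set of $S$ is a chain $q_0<\dots<q_N$ in which $\rho(q_j)-\rho(q_{j-1})$ is row $j$ of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a maximal chain in each $S_i$. Let the $i$th coordinate of $q_j$ be the element of that chain of height $A_{1i}+\dots+A_{ji}$. Then $q_0$ and $q_N$ are the bottom and top of the product. Write $x^+$ and $x^-$ for the restrictions of $x$ to the coordinates with $\theta_i>0$ and $\theta_i<0$. Each row of $A$ is nonzero and orthogonal to $\theta$, so
\[
q_{j-1}^+<q_j^+\quad\text{and}\quad q_{j-1}^-<q_j^-\qquad(1\le j\le N).
\]
Define
\[
S=\{x:\ \text{for each }j=1,\dots,N,\ \ x^+\ge q_j^+\ \text{ or }\ x^-\le q_{j-1}^-\}.
\]
This is an intersection of unions of a filter and an ideal, so it is a sublattice. It contains every $q_j$. It also contains every $x$ for which $x^+$ is the top or $x^-$ is the bottom, so it projects onto each $S_i$. An element $x$ of the product with $q_{j-1}\le x\le q_j$ satisfies all conditions other than the $j$th. Hence it belongs to $S$ exactly when
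\begin{equation}\label{eq:interval}
x^+=q_j^+\quad\text{or}\quad x^-=q_{j-1}^-.
\end{equation}

By \eqref{eq:interval}, we can pass from $q_{j-1}$ to $q_j$ inside $S$ by raising first the positive and then the negative coordinates, one step at a time. So $S$ contains a maximal chain of the product. On this chain each step is detected by exactly one projection. The projections therefore have distinct kernels and account for every color. This proves (a).

Let $F=\theta\cdot\rho$. It vanishes at every $q_j$. By \eqref{eq:interval}, it is positive at every element strictly between $q_{j-1}$ and $q_j$. So Lemma~\ref{lem:split} applies, and $F\ge0$.

Let $F(x)=0$. In the notation of that lemma, $v_j\in\{q_{j-1},q_j\}$ for $1\le j\le N$. Suppose that $v_{j+1}=q_{j+1}$, where $1\le j<N$. Then $x^-\not\le q_j^-$, so $x^+\ge q_{j+1}^+$. Hence $v_j^+=q_j^+$, which forces $v_j=q_j$. There is therefore a $k\in\{0,\dots,N\}$ such that $v_j=q_j$ for $j\le k$ and $v_j=q_{j-1}$ for $k<j\le N$.

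For $j\le k$, induction gives $u_j=q_j$. For $k<j\le N$, we have $u_j\le q_{j-1}$, so $u_j=u_{j-1}$. Thus $x=u_N=q_k$, which proves (b).
\end{proof}

\begin{remark}
Every rational polytope of dimension $d\ge1$ is affinely isomorphic to a face of $\conv\rho(S)$ for some finite modular lattice $S$. Place the polytope in $\mathbb R^d$. Choose $d$ independent linear forms that are integral on its vertices and strictly increasing along one ordering of them. Let $A$ contain the column of increments of each form twice, with weights $1$ and $-1$ in $\theta$. Then apply Lemma~\ref{lem:realize}, taking $S_i$ to be the subspace lattice of $\mathbb F_2^{h_i}$.
\end{remark}

\section{Local to Global for Constraint Languages}\label{sec:csp}

Fix $\Gamma$. Call a relation \emph{definable} if it is the projection, onto distinct variables, of a minimizer set of the solution set of some instance. Definable relations are closed under three operations.
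\begin{itemize}
\item \emph{Projection.} This is immediate.
\item \emph{Nonempty conjunction.} Identify the shared variables of the instances and add their scores.
\item \emph{Passing to the minimizer set of an additive function.} Add a small positive multiple of that function to the score. In particular, we may restrict a variable to a subset of $D$, provided that the result is nonempty.
\end{itemize}
For $a\ne b$, the \emph{exclusion relation} is $R_{ab}=\{(a,a),(a,b),(b,a)\}$.

Fix a solution set $X$, and let $D_i$ be the set of values that variable $i$ takes on $X$. Identify $x\in X$ with the indicator vector of $\{(i,x_i):i\in V\}$. The members of $X$ are then the vertices of a polytope, and the minimizer sets are the vertex sets of its nonempty faces. Two members are \emph{adjacent} if they span an edge.

An \emph{arc} is a triple $(i,a,b)$ with distinct $a,b\in D_i$. Its \emph{reverse} is $(i,b,a)$. Two arcs $(i,a,b)$ and $(j,c,d)$ are \emph{linked} if there are adjacent $x,y$ with
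\[
(x_i,y_i)=(a,b),\qquad(x_j,y_j)=(c,d).
\]
A \emph{class} is a class of the equivalence relation generated by linking. Reversing all arcs of a class gives a class.

\subsection{Lemma 4 (No Class Is Its Own Reverse)}

\begin{lemma}\label{lem:reverse}
If no exclusion relation is definable, then no class is its own reverse.
\end{lemma}

\begin{proof}
Suppose that the class $K$ is its own reverse.

\emph{Step 1: if $(i,a,b)\in K$ and $c\ne d$, then no three-element subset of $\{a,b\}\times\{c,d\}$ is definable.}
Distinct linked arcs belong to different variables. Projecting an edge that links them defines the bijection between their ordered pairs of values. Composing these bijections along a path from $(i,a,b)$ to $(i,b,a)$ defines $B=\{(a,b),(b,a)\}$.

Suppose that a three-element subset $T$ is definable. By symmetry, take $T=\{(a,c),(b,d),(a,d)\}$. Minimizing the sum of the indicators of $a$ in the first coordinate and $d$ in the second defines $E=\{(a,c),(b,d)\}$. The formula
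\[
\exists v,w:\quad(u,v)\in T,\quad(w,v)\in E,\quad(w,u')\in B
\]
then defines $R_{ab}$ on $(u,u')$, a contradiction.

\emph{Step 2: all edges that carry an arc of $K$ change the same variables.}
Fix $(i,a,b)\in K$. Let $X_a$ and $X_b$ consist of the solutions with $x_i=a$ and $x_i=b$. For a score $F$, let $X_a^F$ and $X_b^F$ be its sets of minimizers within $X_a$ and within $X_b$. Their union is a minimizer set of $X$, as one sees by adjusting the $i$th summand of $F$. For every variable $j$,
\begin{equation}\label{eq:rigid}
\text{the sets of values of $j$ on $X_a^F$ and on $X_b^F$ are equal or disjoint.}
\end{equation}
Otherwise $j\ne i$, and there are a value $d$ in both sets and a value $c$ in only one. Projecting to $i,j$ and restricting $j$ to $\{c,d\}$ would contradict Step~1.

The adjacent pairs $(x,y)\in X_a\times X_b$ are exactly those with $X_a^F=\{x\}$ and $X_b^F=\{y\}$ for some $F$. They correspond to the vertices $x+y$ of the Minkowski sum $\conv X_a+\conv X_b$.

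Suppose that $F$ exposes an edge of this sum, with ends $x+y$ and $x'+y'$. The two summands of that edge are points or parallel segments. Hence $X_a^F=\{x,x'\}$ and $X_b^F=\{y,y'\}$, where $x=x'$ or $y=y'$ is allowed. If $x_j=y_j$, then \eqref{eq:rigid} gives $\{x_j,x_j'\}=\{y_j,y_j'\}$, and so $x'_j=y'_j$. The graph of a polytope is connected. Therefore all adjacent pairs in $X_a\times X_b$ differ on the same set $J$ of variables.

Linked arcs share an adjacent pair, so $J$ is the same for all arcs of $K$. It contains the variable of each of these arcs.

\emph{Step 3: if $x,y\in X$ and $(i,x_i,y_i)\in K$, then $(j,x_j,y_j)\in K$ for every $j\in J$.}
Put $a=x_i$ and $b=y_i$. For $j\in J$, no value of $j$ occurs on both $X_a$ and $X_b$. Otherwise a generic score with a large reward for that value would give an adjacent pair agreeing at $j$.

Now consider
\[
F(z)=-|\{j\in J:z_j\in\{x_j,y_j\}\}|.
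\]
All members of $X_a^F$ agree with $x$ on $J$, and all members of $X_b^F$ agree with $y$ on $J$. A small generic perturbation of $F$ selects one member of each. This adjacent pair links $(i,a,b)$ to $(j,x_j,y_j)$ for every $j\in J$.

\emph{Step 4: a contradiction.}
Write $x\Rightarrow y$ if $(j,x_j,y_j)\in K$ for some $j\in J$, or equivalently for all $j\in J$. Let $\approx$ be the equivalence relation on $X$ generated by agreeing in some variable of $J$. By Step~3, the relation $\Rightarrow$ is unchanged when either argument is replaced by an equivalent one. Since $x\Rightarrow x$ is impossible, $x\Rightarrow y$ implies $x\not\approx y$.

Each $(i,a,b)\in K$ thus determines an ordered pair of distinct $\approx$-classes, namely those containing $X_a$ and $X_b$. Linked arcs determine the same ordered pair, whereas reversing an arc reverses the pair. So $K$ cannot contain both an arc and its reverse.
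\end{proof}

\subsection{Lemma 5 (Ordering the Values)}

\begin{lemma}\label{lem:order}
If no class is its own reverse, then $X$ is orderable.
\end{lemma}

\begin{proof}
Choose one class from each pair of mutually reverse classes. Write $a\prec_ib$ when $(i,a,b)$ lies in a chosen class. This is a tournament on $D_i$, which need not be transitive. Along an edge of $\conv X$, all variables that change do so in the same direction. Let $x\sqcap y$ and $x\sqcup y$ select, in each variable, the smaller and the larger of $x_i,y_i$ in this tournament.

We first show that $X$ is closed under $\sqcap$ and $\sqcup$. Given $x,y\in X$, the set
\[
Y=\{z\in X:z_i\in\{x_i,y_i\}\text{ for all }i\}
\]
is the vertex set of a face. Encode each variable with $x_i\ne y_i$ by $0$ or $1$, according to $\prec_i$. This affinely identifies the face with a $0/1$ polytope, all of whose edges join comparable vectors. The sum of the coordinates is constant on no edge, so it has a unique maximizer. From every vertex, an edge path along which the sum increases leads to that maximizer. The maximizer therefore dominates both $x$ and $y$, so it is $x\sqcup y$. In the same way, $x\sqcap y\in X$.

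It remains to obtain transitive orders. The \emph{conflict graph} has vertices $(i,a)$ with $a\in D_i$. Two distinct vertices are joined if no solution uses both. Suppose that $(i,a)$ and $(j,d)$ are joined, and take $x,y\in X$ with $x_i=a$ and $y_j=d$. Then $y_i\ne a$ and $x_j\ne d$, and
\[
a\prec_iy_i\quad\Longleftrightarrow\quad x_j\prec_jd.
\]
Otherwise $x\sqcap y$ or $x\sqcup y$ would use both vertices. The left side does not depend on $x$, and the right side does not depend on $y$. So we obtain a well-defined orientation by putting $(i,a)\to(j,d)$ when these conditions hold.

If $u\to(j,d)\to w$ and some solution $x$ used both $u$ and $w$, then $x_j\prec_jd$ and $d\prec_jx_j$, which is impossible. By Ghouila-Houri's theorem, the conflict graph is the comparability graph of a partial order $<$. Each $\{i\}\times D_i$ is a clique, so $<$ orders $D_i$ totally.

Let $z$ be the coordinatewise minimum of $x,y\in X$ under these total orders. A conflict between two entries of $z$ would have to involve entries $z_i=x_i<y_i$ and $z_j=y_j<x_j$. If $(i,x_i)<(j,y_j)$, then $(i,x_i)<(j,x_j)$, which is a conflict within $x$. The opposite inequality gives a conflict within $y$. So no two entries of $z$ conflict.

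Finally, $X$ is closed under the majority operation $((x\sqcap x')\sqcup(x\sqcap x''))\sqcup(x'\sqcap x'')$. The Baker--Pixley theorem gives $z\in X$. The same argument applies to maxima. Extend the order on each $D_i$ arbitrarily to $D$.
\end{proof}

\section{Lemma 6 (Doubling in Sparse Graphs)}

For a graph $G$, let $\Stab(G)$ be the set of indicator vectors of its stable (independent) sets, with additive scores.

\begin{lemma}\label{lem:double}
For $n\ge1$, there are graphs $G_n$ with $O(n)$ vertices, uniformly bounded degree and no isolated vertices, such that $\kappa(\Stab(G_n))\ge2^n$.
\end{lemma}

\begin{proof}
We define three partitions of $\Omega=\{0,\dots,n\}\times\mathbb Z_8$. The parts of $\Pi_1$ are the pairs $\{(j,k),(j,k+1)\}$ with $k$ even, and those of $\Pi_2$ are these pairs with $k$ odd. The partition $\Pi_3$ contains the triples
\[
\{(j,0),(j,4),(j+1,3)\},\qquad\{(j,1),(j,5),(j+1,2)\}\qquad(0\le j<n).
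\]
The remaining points are a union of pairs from $\Pi_1$, and these pairs are the other parts of $\Pi_3$.

Take three pairwise intersecting parts, one from each partition. The first two meet in a single point $(j,k)$, and their other points are $(j,k-1)$ and $(j,k+1)$. No part of $\Pi_3$ contains both of these, so the third part contains $(j,k)$. Hence such triples of parts correspond bijectively to the points of $\Omega$.

The \emph{level} of a part is the least first coordinate of its points. Intersecting parts have levels differing by at most $1$. The graph $G_n$ has one vertex for each part of each partition, and further vertices $\ell_{s,j},u_{s,j}$ for $s=1,2,3$ and $1\le j\le n$. Make each of the following sets a clique, omitting the undefined symbols $\ell_{s,0}$ and $u_{s,n+1}$:
\begin{gather*}
\{\ell_{s,j},u_{s,j}\}\qquad(1\le j\le n),\\
\{\ell_{s,j},u_{s,j+1}\}\cup\{\text{parts of $\Pi_s$ of level }j\}\qquad(0\le j\le n).
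\end{gather*}
Also join any two disjoint parts from different partitions whose levels differ by at most $1$. Finally, join each part of level $j\le n-2$ to $u_{s,j+2}$ for every $s$. The claims about size and degree are clear.

Let $Z$ consist of the stable sets that meet all the displayed cliques. By induction on $j$, the indicator of $\ell_{s,j}$ in such a set equals the number of chosen parts of $\Pi_s$ of level below $j$. The last clique then shows that exactly one part of each $\Pi_s$ is chosen. The vertex $u_{s,j}$ is chosen exactly when that part has level at least $j$. The other edges say precisely that the three chosen parts intersect pairwise.

Thus $Z$ is in bijection with $\Omega$. In particular it is nonempty, so it is the minimizer set of minus the sum of the numbers of chosen vertices in the displayed cliques. On $Z$, every coordinate is a sum of indicators of parts. The dependencies of $Z$ are therefore the integer vectors $\lambda$ on $\Omega$ that sum to zero on every part.

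The partitions $\Pi_1$ and $\Pi_2$ give $\lambda_{(j,k)}=(-1)^kt_j$. The conditions from $\Pi_3$ then reduce to $t_{j+1}=2t_j$. So nonzero dependencies exist, and each has size at least $2^n$. Proposition~\ref{prop:basic}(b) and (c) finish the proof.
\end{proof}

\section{Global Assembly}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
Let $S\in\mathcal V$ be finite, of length at most $n$. Its quotient $\bar S$ also lies in $\mathcal V$ and has length at most $n$. By Proposition~\ref{prop:classical}(a), we may assume that $S$ is modular.

If $M_3\notin\mathcal V$, then $S$ is distributive and every $h_i$ equals $1$. If $M_{3,3}\notin\mathcal V$, then J\'onsson's theorem, applied to the variety generated by $S$, gives $h_i\le2$ for all $i$. Each of the three claimed upper bounds is at least $2$, and $2$-closed sets are decomposition-closed sublattices. The upper bounds therefore follow from the three parts of Lemma~\ref{lem:short}.

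For the lower bounds, let $p\ge1$ and $N=2p$. Let $A$ be the $N\times N$ matrix whose $j$th column has the entry $\alpha_j$ in row $j$, the entry $\beta_j$ in row $j+1$ (modulo $N$), and zeros elsewhere. We make one of two choices:
\begin{itemize}
\item every $S_j$ is $M_3$, and $(\alpha_j,\beta_j)=(1,1)$;
\item every $S_j$ is $M_{3,3}$, and $(\alpha_j,\beta_j)$ is $(2,1)$ for $j\le p$ and $(1,2)$ for $j>p$.
\end{itemize}
The equations $A\theta=0$ and $tA=0$ are the cyclic recurrences
\[
\alpha_j\theta_j+\beta_{j-1}\theta_{j-1}=0,\qquad\alpha_jt_j+\beta_jt_{j+1}=0.
\]
Since $N$ is even and $\prod_j\alpha_j=\prod_j\beta_j$, each has a one-dimensional solution space, spanned by a vector with nonzero entries of alternating sign. Lemma~\ref{lem:realize} gives a lattice $S$ in the variety generated by $M_3$ or by $M_{3,3}$, of length $4p$ or $6p$ respectively. It has a minimizer set $Z=\{q_0,\dots,q_N\}$.

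By summation by parts, the dependencies of $Z$ are the vectors
\[
(-t_1,\ t_1-t_2,\ \dots,\ t_{N-1}-t_N,\ t_N)\qquad\text{with }t\in\mathbb Z^N,\ tA=0.
\]
Because the signs alternate, such a dependency has size $\sum_j|t_j|$. For $t\ne0$, this is at least $2p$ in the first case. In the second case it is at least $|t_{p+1}|=2^p|t_1|\ge2^p$. Apply Proposition~\ref{prop:basic}(b) and (c), with $p=\lfloor n/4\rfloor$ or $p=\lfloor n/6\rfloor$. When this value is $0$, the lower bound is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:di}]
Suppose first that every solution set $X$ is orderable. Additive functions on $X$ are modular. For the converse, let $r$ be a join-irreducible element of $X$, let $r'$ be its lower cover, and choose $i$ with $r_i>r_i'$. If $x_i\ge r_i$, then $x\wedge r\not\le r'$, so $x\ge r$. Hence the indicator of $x\ge r$ depends only on $x_i$. By Birkhoff's representation, these indicators and the constants span the modular functions \cite{AY,Birkhoff}.

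So the additive and modular functions on $X$ coincide. The theorem of \cite{AY}, or Lemma~\ref{lem:short}(a), now gives (i). This excludes (ii).

Suppose instead that some solution set is not orderable. By Lemmas~\ref{lem:reverse} and~\ref{lem:order}, some $R_{ab}$ is definable. Fix an instance and a minimizer set that define it.

Take one variable for each vertex of $G_n$, and attach a copy of the fixed instance to the two ends of each edge. The resulting instance has size $O(n)$. Let $X_n$ be its solution set. Let $Z_n$ consist of the solutions whose restriction to each copy lies in the fixed minimizer set. This is nonempty, so it is the minimizer set of the sum of the copied scores. Reading $a$ as $0$ and $b$ as $1$, restriction to the vertex variables gives a surjection $\pi:Z_n\to\Stab(G_n)$.

Fix one extension, in the fixed minimizer set, of each of the three tuples of $R_{ab}$. These extensions give a section $\sigma$ of $\pi$. The three tuples are affinely independent, so every real function on $R_{ab}$ is additive. Hence $F\circ\sigma$ is additive whenever $F$ is.

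Let $k=\kappa(Z_n)$, and let $Q\subseteq\Stab(G_n)$ be $k$-closed. Since $\pi$ maps exchanges to exchanges, $\pi^{-1}(Q)$ is $k$-closed. It is therefore the minimizer set of some score $F$ on $Z_n$, and then $Q$ is the minimizer set of $F\circ\sigma$. Consequently
\[
\kappa(X_n)\ge\kappa(Z_n)\ge\kappa(\Stab(G_n))\ge2^n,
\]
which gives (ii).
\end{proof}

\section{Closing Remarks}

Theorems~\ref{thm:tri} and~\ref{thm:di} show that, for a lattice variety or a finite-domain constraint language, any fixed bound on the size of exchanges can be replaced by $2$. We have not determined the exact exponential rates. Theorem~\ref{thm:di} also concerns all instances of a language, and does not classify families restricted by the shape of their constraints.

The distributive case is due to Alkan and Yildiz \cite{AY}. Lemma~\ref{lem:split} and its first use adapt their argument along a maximal chain. In polyhedral terms, their theorem describes the faces of the order polytope, which Geissinger \cite{Geissinger} and Stanley \cite{Stanley} described by partitions. Exchanges are a form of the cancellation conditions of measurement theory \cite{KPS,Scott}, and Proposition~\ref{prop:basic}(a) is the standard duality behind them.

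The closest antecedent of Theorem~\ref{thm:di} is Takhanov's complexity dichotomy for additive minimization over constraint languages \cite{Takhanov}, extended to valued languages by Kolmogorov and \v Zivn\'y \cite{KZ}. The use of a graph on ordered pairs of values, and of three-element relations to encode stable sets, comes from these papers. Tractable instances were reduced to submodular minimization through tournament operations in \cite{CCJ,KZ}, so Lemmas~\ref{lem:reverse} and~\ref{lem:order} are close to structure found there. Section~\ref{sec:csp} gives a direct polyhedral proof of the form that we need. The conclusion of Theorem~\ref{thm:di} concerns the description of optimal sets and needs no complexity assumption.

There is also a consequence for Markov bases \cite{DS}. The \emph{Markov degree} of $X$ is the least $k$ such that every exchange can be carried out by successive exchanges of size at most $k$ on sublists. By Proposition~\ref{prop:basic}(a), it is at least $\kappa(X)$. For distributive lattices it is at most $2$, by Hibi's theorem \cite{Hibi}. Hence the worst-case Markov degree of a finite-domain constraint language, with one-variable margins, is either at most $2$ or at least exponential in the size of the instance. Unbounded Markov degree was known for particular models, notably three-way tables \cite{DO}, but large Markov degree does not by itself give a lower bound on $\kappa$. Mori and Ohsugi \cite{MO} study another connection between quadratic toric ideals and faces.

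\appendix

\section{Proof of Proposition~\ref{prop:classical} (Classical Facts)}\label{app:classical}

\begin{proof}
(a) Put $x\equiv y$ if every modular function is constant on $[x\wedge y,x\vee y]$. Let $F$ be modular and constant on $[a,b]$. We use the identity
\[
F(z)=F(z\wedge b)+F(z\vee b)-F(b).
\]
If $F$ is also constant on $[b,c]$, the identity shows that it is constant on $[a,c]$. For any $c$ and any $z\in[a\vee c,b\vee c]$, we have $z\wedge b\in[a,b]$ and $z\vee b=b\vee c$. So $F$ is constant on $[a\vee c,b\vee c]$, and dually on $[a\wedge c,b\wedge c]$. By the Gr\"atzer--Schmidt criterion \cite{Gratzer}, these properties make $\equiv$ a congruence. Let $\bar S$ be the quotient.

Let $a\le b$. Every $z$ between $a\vee(c\wedge b)$ and $(a\vee c)\wedge b$ satisfies $z\wedge c=b\wedge c$ and $z\vee c=a\vee c$. All modular functions are therefore constant on this interval, so $\bar S$ is modular.

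The modular functions on $S$ are exactly the pullbacks of those on $\bar S$. Every $1$-closed set is a union of congruence classes. Such a union is $k$-closed, or is a minimizer set, exactly when its image is. Hence $\kappa(S)=\kappa(\bar S)$.

(b) We use the standard description of the congruences of a finite modular lattice \cite{Birkhoff,Gratzer}. A congruence is determined by the covering pairs that it collapses, and the sets that occur are exactly the unions of projectivity classes of covering pairs.

A maximal proper congruence thus collapses all classes but one, and each class arises once in this way. A covering pair that is not collapsed maps to a covering pair. This proves the statement about the increments of the $r_i$.

Each $r_i$ is modular, because height is modular on $S_i$. Conversely, a modular function $F$ has equal increments on projective pairs. If $\theta_i$ is its increment on class $i$, then $F-\sum_i\theta_ir_i$ is constant.
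\end{proof}

\section{The Roommates Counterexample}\label{app:room}

Score a matching $\mu$ by $\sum_ig_i(\mu(i))$, where $\mu(i)$ is the partner of agent $i$. In a marriage market with strict preferences, the stable matchings form an orderable set, so pairs suffice. This fails by an exponential margin when the market is not two-sided.

\begin{proposition}
There is $c>0$ such that, for all sufficiently large $n$, some roommates market with at most $n$ agents has a nonempty set of stable matchings with exchange number at least $2^{cn}$. The preference lists can be taken strict and of uniformly bounded length.
\end{proposition}

\begin{proof}
We use the standard encoding of stable sets by roommates markets, which goes back to Feder \cite{Feder}. For each vertex $v$ of a graph $G$, take four agents with the following lists of acceptable partners, best first:
\[
\begin{array}{ll}
v_1:\ v_2,\ (w_1\text{ for the neighbors $w$ of $v$, in any order}),\ v_4;\qquad & v_2:\ v_3,\ v_1;\\[2pt]
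v_3:\ v_4,\ v_2; & v_4:\ v_1,\ v_3.
\end{array}
\]
Each of $v_2,v_4$ is the first choice of an agent whom it accepts, so both are matched in every stable matching. Hence the four agents are paired as $\{v_1v_2,v_3v_4\}$ or as $\{v_2v_3,v_4v_1\}$. Neither pairing has a blocking pair among these four agents. For an edge $vw$, the pair $v_1w_1$ blocks exactly when both $v$ and $w$ use the second pairing.

So the stable matchings correspond bijectively to $\Stab(G)$, and the two spaces of scores correspond. Apply Lemma~\ref{lem:double}.
\end{proof}

\section{A Worked Example}\label{app:example}

Take $p=1$ in the construction for Theorem~\ref{thm:tri}(iii). Then
\[
A=\begin{pmatrix}2&2\\1&1\end{pmatrix},\qquad\theta=(1,-1).
\]
Let $c$ be the top of the lower diamond of $M_{3,3}$, and put $q_0=(0,0)$, $q_1=(c,c)$ and $q_2=(1,1)$. Lemma~\ref{lem:realize} gives
\[
S=\{(x,y)\in M_{3,3}^2:\ (x\ge c\text{ or }y=0)\text{ and }(x=1\text{ or }y\le c)\}.
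\]
This lattice has eight elements with $y=0$, eight with $0<y\le c$, and three with $y\not\le c$. The modular function $\hgt(x)-\hgt(y)$ is nonnegative and has exactly one zero in each of these groups. Its minimizer set is $Z=\{q_0,q_1,q_2\}$.

The height vectors of these three elements are $(0,0)$, $(2,2)$ and $(3,3)$. Every modular function on $S$ therefore satisfies
\[
F(q_0)+2F(q_2)=3F(q_1),
\]
and every dependency on $Z$ is an integer multiple of this one. Hence $Q=\{q_0,q_2\}$ is $2$-closed, and in particular is a decomposition-closed sublattice. However, the chain exchange of $q_0,q_2,q_2$ for $q_1,q_1,q_1$ leaves it, so it is not a minimizer set.

The pentagon example of \cite{AY} is detected by an exchange of size $1$. In the present example the lattice is modular, and no exchange of size less than $3$ detects the failure.

\end{document}
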